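# Beyond a Single Mechanism: Nonparametric Identifiability for Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2024) model paired data by two coupled latent variables on a sphere, and state that multimodal contrastive learning (MMCL) recovers them up to an orthogonal map. Their motivation is that real corpora mix several causal mechanisms, but their guarantee on the sphere covers only a uniform marginal with one von Mises–Fisher (vMF) conditional. We prove orthogonal identifiability for the mixtures themselves. The number of sources, their causal directions, their marginals and their analytic coupling kernels are all unknown, and no pair carries a source label. The learner keeps two unit-norm encoders and the symmetric contrastive loss, and replaces the learned temperature by learned links and gates. Under one nondegeneracy condition, every global minimizer recovers both latents up to signs and a common orthogonal matrix, at every batch size. For entire kernels the condition says only that the density ratio is nowhere of finite rank, and a finite-rank ratio identifies nothing. For vMF mixtures we also determine exactly how much of the causal structure is identifiable.

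## 1 Introduction

Models such as CLIP (Radford et al., 2021) are trained on pairs of mixed origin. Some captions describe an existing image, some images are made from a prompt, and some pairs share only a topic. Liu et al. (2024) argue that no single directed acyclic graph (DAG) fits such data, and join the latent variables $z_x,z_t$ by an undirected edge. Building on Zimmermann et al. (2021), they obtain orthogonal identifiability when $z_x$ is uniform on the sphere and $p(z_t\mid z_x)\propto e^{kz_x^\top z_t}$.

This law is symmetric, so reversing the causal direction does not change it. Once two sources have different root distributions or noise levels, their mixture generally leaves the model. Matthes et al. (2023) allow nonuniform marginals, but need one mechanism with a known distance function. Araya and De Castro (2019) allow an unknown kernel, but need uniform latents. We know of no earlier contrastive guarantee for an unlabeled mixture in which both the kernels and the marginals are unknown. Appendix A discusses further work. Our contributions are the following.

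- *A Mixture Model (Sec. 2).* It contains direct, mediated and confounded mechanisms in both directions, mismatched pairs, and selection within each modality.
- *Identifiability Guarantee (Secs. 3 and 4).* Every global minimizer recovers the latents up to signs and an orthogonal map. The encoders need only be measurable, and the learner may use more components than the data contain.
- *Causal Directions and Pre-trained Models (Sec. 5).* In vMF mixtures, the mechanisms are identified except for the direction of a uniformly rooted part. Latent recovery also works from the frozen embeddings of an optimal CLIP model of any width.
- *Counterexamples (Sec. 6).* The nondegeneracy and dimension conditions cannot be dropped, and the plain cosine score fails on such mixtures.

## 2 Generative Model: Mixtures of Latent Mechanisms

As in Liu et al., the observations are $x=g_x(z_x,m_x)$ and $t=g_t(z_t,m_t)$. Here $z_x,z_t\in\mathbb S^{M-1}$ are the coupled variables, $m_x,m_t$ are modality-specific, and $g_x,g_t$ are invertible. We use only that $z_x$ and $z_t$ are measurable functions of $x$ and $t$, which take values in standard Borel spaces.

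Let $P$ be the law of $(x,t)$, with marginals $P_x,P_t$, and put $u=z_x^\top z_t$. "Almost everywhere" refers to $P_x\otimes P_t$. A *rectangle* is a product set of positive $P_x\otimes P_t$-measure. A *link* is a real function on $[-1,1]$ that is real-analytic on $(-1,1)$.

**Assumption 1.** The laws of $z_x$ and $z_t$ have densities on the sphere. The ratio $\rho=dP/d(P_x\otimes P_t)$ exists, is positive almost everywhere, and has the form
$$\rho(x,t)=\sum_{j=1}^J a_j(x)\,b_j(t)\,\kappa_j(z_x^\top z_t)\tag{1}$$
with real measurable $a_j,b_j$ and links $\kappa_j$.

**Which data have this form.** Consider a source with law $\kappa(u)\,\mu(dx)\,\nu(dt)$, where $\kappa>0$. In any mixture containing it, $\mu\ll P_x$ and $\nu\ll P_t$, so it contributes one term to (1). Define $Z$ by $Z(|v|^2)=\int e^{v^\top b}\,db$, with $b$ uniform on the sphere. The following sources are covered.

| Source | Link $\kappa(s)$ |
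|---|---|
| $z_x\to z_t$ or $z_t\to z_x$, any root density, isotropic conditional | any positive link; $e^{ks}$ for vMF |
| $z_x\to b\to z_t$ or its reverse, any root density, vMF arrows | $Z(k_1^2+k_2^2+2k_1k_2s)$ |
| $z_x\leftarrow c\to z_t$, uniform $c$, vMF arrows | $Z(k_1^2+k_2^2+2k_1k_2s)$ |
| finite-valued confounder or mediator; mismatched pairs | $1$, with one term per value |

All vMF concentrations are positive. Given the source and the latents, $m_x$ and $m_t$ are independent, and each may depend on the source and on its own latent. Keeping a pair with probability $\pi_x(x)\pi_t(t)>0$ also preserves the form (1).

## 3 A First Look: What the Loss Determines

For a score $S$ that is positive almost everywhere and $N$ independent pairs, the symmetric contrastive loss is
$$\mathcal L_N(S)=-\mathbb E\log\frac{S(x_1,t_1)}{\sum_{j}S(x_1,t_j)}-\mathbb E\log\frac{S(x_1,t_1)}{\sum_{j}S(x_j,t_1)}.$$
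For $N=\infty$, replace the sums by integrals against $P_t$ and $P_x$, and assume that $x$ and $t$ have finite mutual information. We use scores
$$S(x,t)=\sum_{i=1}^I\alpha_i(x)\,\beta_i(t)\,\psi_i\big(f_x(x)^\top f_t(t)\big).\tag{2}$$
The encoders $f_x,f_t$ are measurable maps into $\mathbb S^{M-1}$, the *gates* $\alpha_i,\beta_i$ are real measurable functions, the $\psi_i$ are links, and $I$ is any finite number. CLIP is the case $I=1$, $\alpha_1=\beta_1=1$, $\psi_1(s)=e^{s/\tau}$.

A family of scores (2) is *adequate* if it contains a positive multiple of $\rho$. Under Assumption 1 the family of all scores (2) is adequate, so the learner needs to know only $M$.

The following fact is standard (see Ma and Collins, 2018; Gupta et al., 2026). Appendix B recalls the proof.

**Proposition 3.1.** *For $2\le N\le\infty$, a positive score minimizes $\mathcal L_N$ among all positive scores if and only if it is a constant multiple of $\rho$ almost everywhere.*

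**What remains to be shown.** For one vMF source and the CLIP score, taking logarithms now equates two inner products up to scale and shift. For a mixture, we have only an equality between two sums of unknown functions. The gates see the whole observation and can represent any finite-rank kernel, so they might compensate for a distorted encoder. The next section rules this out.

## 4 From Scores to Latents: Identifiability Guarantee

### 4.1 Identifiability on the Hypersphere

**Definition 1.** A meromorphic function on a real interval is *tame* if it solves a nonzero homogeneous linear differential equation over $\mathbb C(s)$ that is regular singular at infinity. This means that all solutions of the equation grow at most polynomially in every sector near infinity. The ratio $\rho$ is *nowhere tame* if there is no rectangle on which it has a representation (1) with all $\kappa_j$ tame on $(-1,1)$, complex values being allowed.

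Polynomials are tame, and $e^{ks}$ is not tame for $k\neq0$.

**Theorem 4.1 (Identifiability).** *Let $M\ge3$ and $2\le N\le\infty$. Suppose that Assumption 1 holds and $\rho$ is nowhere tame. For every global minimizer of $\mathcal L_N$ over an adequate family, there are an orthogonal matrix $A$ and functions $\varepsilon_x,\varepsilon_t$ with values $\pm1$ such that, almost surely,*
$$f_x(x)=\varepsilon_x(x)\,Az_x,\qquad f_t(t)=\varepsilon_t(t)\,Az_t.$$
*If $P_x$ has connected support on which $f_x$ and $z_x$ are continuous, then $\varepsilon_x$ is constant. The same holds for $t$.*

The proof is in Appendix C.

**Recovering the vMF case.** In the model of Liu et al., the CLIP scores with learned $\tau>0$ are adequate, and Proposition 3.1 gives $f_x^\top f_t/\tau=ku+\text{const}$. This excludes $\varepsilon_x\varepsilon_t=-1$ on any rectangle. Hence, after absorbing a sign, $f_x=Az_x$ and $f_t=Az_t$. This is their Corollary 1 for $M\ge3$, at every batch size. We do not use their Lemma 2, whose exact alignment of positive pairs would force constant encoders under a conditional with full support.

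**Recovering the dimension.** A smaller sphere embeds in $\mathbb S^{M-1}$, and encoders with values in it cannot satisfy the conclusion. So $M$ is the least output dimension at which the scores (2) attain the optimal loss.

### 4.2 When the Condition Holds

A kernel has *finite rank* on a rectangle if it equals a finite sum $\sum a(x)b(t)$ almost everywhere there.

**Theorem 4.2.** *Let $M\ge3$ and let Assumption 1 hold.*

1. *If all $\kappa_j$ extend to entire functions, then $\rho$ is nowhere tame if and only if it has finite rank on no rectangle.*
2. *Group equal links to write $\rho=\sum_jR_j\kappa_j(u)$. If $R_1\ne0$ almost everywhere, and $\kappa_1$ is outside the $\mathbb C(s)$-span of the other links and the tame functions, then $\rho$ is nowhere tame.*

For a single source with arbitrary marginals, this covers every nonpolynomial entire link. It also covers $\exp(-|z_x-z_t|^\gamma/\lambda)$ for all $\gamma,\lambda>0$, since a branch of this link grows faster than any power. For mixtures we obtain the following.

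**Corollary 1 (Mixtures of opposing DAGs).** *Let $M\geq3$. Take any finite mixture of the sources in the table of Sec. 2, with vMF arrows in the first row and with latent densities. Suppose that one source from the first three rows has a positive density with respect to $P_x\otimes P_t$. Then Theorem 4.1 applies, whatever the weights, concentrations and root densities are.*

These mixtures include the three graphs that motivate the model of Liu et al. The proofs are in Appendix D.

## 5 From Latents to Practice: Directions and Frozen Models

Consider a latent density
$$p(z_x,z_t)=R_0(z_x,z_t)+\sum_k\big(p_k(z_x)+q_k(z_t)\big)\frac{e^{ku}}{Z(k^2)}.\tag{3}$$
The sum is over finitely many $k>0$, and $R_0\ge0$ has finite rank. The function $p_k\ge0$ is the weight times the root density of the source $z_x\to z_t$ with concentration $k$, and $q_k\ge0$ plays this role for $z_t\to z_x$. Assume that $\sum_k(p_k+q_k)>0$ almost everywhere, and that the laws of $m_x\mid z_x$ and $m_t\mid z_t$ do not depend on the source.

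**Corollary 2 (Causal directions).** *Suppose that two models (3) with the same $M\ge3$, and possibly different generators, give the same $P$. Then $\tilde z_x=Az_x$ and $\tilde z_t=Az_t$ for an orthogonal $A$. After this change of coordinates, there are constants $c_k$ with*
$$\tilde R_0=R_0,\qquad \tilde p_k=p_k+c_k,\qquad \tilde q_k=q_k-c_k.$$

Any $c_k$ that preserve nonnegativity leave (3) unchanged, so this description is exact. If $p_k$ and $q_k$ both have essential infimum zero, then $c_k=0$, and the weight and root law of each direction are identified. Only a uniformly rooted part, which is the model of Liu et al., has no identifiable direction.

**Corollary 3 (Frozen CLIP embeddings).** *Under the assumptions of Theorem 4.1, let $h_x,h_t$ be encoders into a separable Hilbert space such that $\exp(\langle h_x,h_t\rangle/\tau)$ minimizes $\mathcal L_N$ among all positive scores. Then the scores (2) that depend on the data only through $h_x(x)$ and $h_t(t)$ form an adequate family. Hence every optimal head trained on these embeddings satisfies Theorem 4.1.*

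See Appendix E for both proofs.

**Remark 1.** If the signs are constant and $\operatorname{Cov}(z_x)$ is diagonal with distinct entries, principal component analysis of $f_x$ recovers the individual coordinates up to order and sign. No procedure can do this in the uniform vMF model, whose latent law is rotation invariant.

## 6 Counterexamples

**Finite rank.** If $\rho$ has finite rank, the gates represent it with $\psi_i=1$, and every pair of encoders is optimal.

**Tame links of infinite rank.** Take uniform marginals and $\rho\propto(1+u)^\gamma$, with $\gamma>0$ not an integer. A Möbius map $T$ of the sphere satisfies $|Tv-Tv'|^2=|T'(v)||T'(v')||v-v'|^2$. The encoders $f_x=T(z_x)$ and $f_t=-T(-z_t)$ therefore give
$$1+f_x^\top f_t=|T'(z_x)|\,|T'(-z_t)|\,(1+u).$$
With suitable gates they are optimal. So infinite rank alone does not suffice for links that are not entire.

**Dimension.** Write $e^{ku}=\cosh(ku)+u\cdot\frac{\sinh(ku)}{u}$. The factor $u$ has finite rank, and the other two functions are entire in $u^2$. For $M=2$, the encoders that double angles are thus optimal for vMF data. For any $M$, so are the wider encoders $z_xz_x^\top$ and $z_tz_t^\top$.

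**Signs.** Indicator gates can switch between $\kappa(s)$ and $\kappa(-s)$, so arbitrary measurable signs do occur.

**The plain cosine score.** Fix a finite $N\geq 2$ and a set $E=-E$ that contains half the sphere. With probability $\delta$, draw a uniformly rooted vMF pair. Otherwise choose $E$ or $E^c$ by a fair coin, and draw both latents independently and uniformly from it. Both marginals are uniform, and Corollary 1 applies.

Use the CLIP score with orthogonal encoders. Given that the positive pair comes from the second source, each half of the loss is convex in $1/\tau$. It is also even, by negating the anchor, so it is at least its value $\log N$ at zero. Thus $\mathcal L_N\ge2(1-\delta)\log N$ for every $\tau$.

Now send $E$ and $E^c$ to two antipodal points and take $\tau=1$. Then $\mathcal L_N\le2(1-\delta)\ell+2\delta(\log N+2)$, where $\ell<\log N$ does not depend on $\delta$. For small $\delta$ this is smaller, so no orthogonal pair minimizes the CLIP loss with learned temperature.

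## 7 Conclusion and Discussions

Orthogonal identifiability on the sphere needs neither uniform marginals, nor a known conditional, nor a single mechanism. It does need a richer score than the plain cosine score. Our results concern population minimizers and give no sample or optimization rates. They do not cover convex-body latents, anisotropic mechanisms, or continuous confounders with arbitrary laws.

# Appendix

## A Related Work

**Contrastive identifiability.** The orthogonal recovery theorems of Zimmermann et al. (2021) and Zaliaduonis et al. (2026) use a uniform marginal and a vMF conditional. Rusak et al. (2025) treat an anisotropic parametric conditional, an extension complementary to ours. Daunhawer et al. (2023) and Yao et al. (2024) identify exactly shared variables up to a nonlinear bijection. Gupta et al. (2026) show that two CLIP models with matching scores differ by an orthogonal map, under spanning conditions. Our gates extend the offsets of Matthes et al. (2023), which correspond to $I=1$ with a known link. Summing gated terms follows the mixture of softmaxes of Yang et al. (2018).

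**Unknown links.** Araya and De Castro (2019) estimate spherical latent positions in random graphs, with rates, under a spectral gap. Their method uses uniform sampling to diagonalize the kernel by spherical harmonics. The unknown factors $a_j,b_j$ in (1) destroy that structure.

**Techniques.** The use of abstract derivations, and the comparison of poles of exact and logarithmic differentials, come from Ax (1971) and Rosenlicht (1976). The slicing in Lemma 2 is in the spirit of Webster (1977). Atzmon and Pinkus (2003) prove a related polynomiality theorem for entrywise maps that keep ranks bounded.

## B The Proof of Proposition 3.1

For finite $N$, place the matching text at a uniformly random position. Given $(x,t_1,\dots,t_N)$, this position is $j$ with probability proportional to $\rho(x,t_j)$. The first half of $\mathcal L_N$ is the cross-entropy of predicting it with weights $S(x,t_j)$. Since $\rho>0$, it is minimal exactly when $S/\rho$ is almost everywhere a function of $x$.

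For $N=\infty$, the excess of the first half over its value at $\rho$ is the mean Kullback–Leibler divergence between $P(\cdot\mid x)$ and the normalization of $S(x,\cdot)P_t$. This gives the same condition. In both cases the second half is minimal exactly when $S/\rho$ is a function of $t$. Both conditions hold if and only if $S/\rho$ is constant. ∎

## C The Proof of Theorem 4.1

We use two groups of standard facts.

**(F1)** For linear differential systems over $\mathbb C(s)$, being regular singular at infinity passes to submodules, quotients and extensions. In particular, a block triangular system has this property if its diagonal blocks do (van der Put and Singer, 2003, Chs. 3 and 5). It follows that components of solutions of such systems are tame, and that the tame functions on an interval form a $\mathbb C(s)$-vector space. An entire tame function is a polynomial, by Liouville's theorem.

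**(F2)** In characteristic zero, derivations extend to field extensions. An element killed by every derivation that vanishes on a subfield is algebraic over that subfield. The algebraic elements of a finitely generated extension form a finite extension, which has finitely many intermediate fields (Lang, 2002, Chs. V and VIII).

### C.1 From Measurable to Analytic Functions

**Lemma 1.** *A Borel probability measure $\mu$ on a real-analytic manifold is carried by countably many Borel sets of positive measure with the following property. Each lies in a connected analytic submanifold $X$, and the restriction of $\mu$ to the set gives no mass to analytic submanifolds of dimension less than $\dim X$.*

*Proof.* For $d=0,1,\dots$ in turn, choose a countable union of connected $d$-dimensional analytic submanifolds with the largest possible remaining mass, and remove it. The maximum is attained because such unions are closed under countable unions. What remains gives no mass to submanifolds of dimension at most $d$. The removed parts of positive mass are the required sets. ∎

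We call $X$, with this restricted measure, a *piece*. The zeros of a nonzero analytic function $h$ on a connected open set lie in countably many analytic hypersurfaces, given in charts by $\{\partial^\gamma h=0,\ \nabla\partial^\gamma h\ne0\}$. Fubini's theorem therefore gives:

> **(∗)** An analytic function on a connected open box in a product of two pieces vanishes identically if it vanishes on a set of positive measure.

### C.2 Independence over Finite-Rank Kernels

Let $X,Y$ be connected open subsets of Euclidean spaces. Let $\mathbb K_X,\mathbb K_Y$ be the fraction fields of their rings of complex-valued real-analytic functions. Let $\mathbb F$ be the field of quotients of finite sums $\sum a(x)b(y)$ of such functions. It is the fraction field of $\mathbb K_X\otimes_{\mathbb C}\mathbb K_Y$.

Let $z:X\to\mathbb S^{M-1}$ and $z':Y\to\mathbb S^{M-1}$ be analytic, with $M\ge3$, and put $u=z^\top z'$.

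**Lemma 2.** *Suppose that $z$ is nonconstant and $z'$ has generic rank $M-1$. Let $\varphi_1,\dots,\varphi_n$ be meromorphic on an open interval containing the values of $u$, and linearly independent over $\mathbb C(s)$. Then the $\varphi_j(u)$ are linearly independent over $\mathbb F$. In particular, an element of $\mathbb F$ that is locally a function of $u$ is a rational function of $u$.*

*Proof.* Shrink $X$ and $Y$ so that $z'$ is a submersion, $|u|<1$, and $u$ avoids all poles. A nontrivial relation can be written as
$$\sum_{j,m}a_{jm}(x)\,b_{jm}(y)\,\varphi_j(u)=0,$$
where the $a_{jm}$ are linearly independent for each fixed $j$, and some $b_{jm}(y_0)\ne0$.

Choose $x_0,x_1$ with $z(x_1)\ne\pm z(x_0)$. The unit vectors $\zeta$ with $z(x_0)^\top\zeta=u(x_0,y_0)$ form a sphere of dimension $M-2\ge1$. In it choose a circle $\zeta(\theta)$, with $\zeta(0)=z'(y_0)$, on which $z(x_1)^\top\zeta$ is nonconstant.

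For small $\theta$, the functions $x\mapsto a_{jm}(x)\varphi_j(z(x)^\top\zeta(\theta))$ are linearly dependent. Their Taylor coefficients at $x_0$ are trigonometric polynomials in $\theta$, because $z(x_0)^\top\zeta(\theta)$ is constant. All maximal minors of the matrix of these coefficients vanish. So its kernel contains a nonzero vector $(c_{jm}(\theta))$ of trigonometric polynomials. Put $r_j(x,\theta)=\sum_m a_{jm}(x)c_{jm}(\theta)$. The $r_j$ are not all zero, and for all $x$ and small $\theta$,
$$\sum_jr_j(x,\theta)\,\varphi_j\big(z(x)^\top\zeta(\theta)\big)=0.$$

Write $s=z(x)^\top\zeta(\theta)=c(x)+d(x)\cos(\theta-\theta_x)$ with $d\ge0$. The function $d^2$ is analytic, zero at $x_0$ and nonzero at $x_1$. For $x$ in a dense open set, $d(x)>0$ and some $r_j(x,\cdot)\ne0$. Fix such an $x$, and write $r_j=P_j(s)+Q_j(s)\,d\sin(\theta-\theta_x)$ with polynomials $P_j,Q_j$. Then
$$\Big(\sum_jP_j\varphi_j\Big)^2=\big(d^2-(s-c)^2\big)\Big(\sum_jQ_j\varphi_j\Big)^2.$$
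If $\sum Q_j\varphi_j=0$, independence forces all $P_j,Q_j$ to vanish, which is false. Hence $d^2-(s-c)^2$ is a square in $\mathbb C(s,\varphi_1,\dots,\varphi_n)$.

As $x\to x_0$ we obtain infinitely many values of $d$. They give infinitely many quadratic extensions of $\mathbb C(s)$, distinguished by their branch points $c\pm d$, inside one finitely generated field. This contradicts (F2). For the last assertion, apply the first to $1$ and $\varphi$ on a small box. ∎

### C.3 Local Rigidity

**Lemma 3.** *Let $z,z'$ have generic rank $M-1$, with $|u|<1$. Let $f:X\to\mathbb S^{M-1}$ and $g:Y\to\mathbb S^{M-1}$ be analytic, and put $w=f^\top g$. Suppose that*
$$K:=\sum_ja_j(x)b_j(y)\kappa_j(u)=\sum_i\alpha_i(x)\beta_i(y)\psi_i(w),$$
*where the coefficients are analytic, the $\kappa_j$ are links, and the $\psi_i$ are analytic near the values of $w$. Suppose that $K$ is not of the form $\sum_ja_jb_j\varphi_j(u)$ with $\varphi_j$ tame on $(-1,1)$. Then $f=Az$ and $g=\pm Az'$ for an orthogonal $A$.*

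**Proof sketch.** If $u$ and $w$ were functionally independent, the two representations would force $K$ to satisfy a finite system of differential equations. The irregular part of that system at infinity yields a rational identity between $u$ and $w$, which the geometry of the sphere excludes. So $w$ is a function of $u$, and a dimension count makes that function linear.

*Proof.* The conclusion extends by analyticity, so we may shrink $X$ and $Y$ freely.

Choose a basis $e_1=1,e_2,\dots,e_n$ of the $\mathbb C(s)$-span of $1$ and the $\kappa_j$, such that $e_1,\dots,e_l$ span its tame part. Expand $K=\sum R_me_m(u)$ with $R_m\in\mathbb F$. By hypothesis, $R_{m_0}\ne0$ for some $m_0>l$. Differential equations persist under analytic continuation, so $e_{l+1},\dots,e_n$ are independent modulo tame functions on every subinterval. Lemma 2 shows that on every smaller box
$$K\notin\operatorname{span}_{\mathbb F}\{\varphi(u):\varphi\text{ tame}\}.\tag{4}$$

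**Step I: the encoders have full rank.** Suppose that $f$ has generic rank below $M-1$. Choose a generic $x_0$, so that $R_{m_0}(x_0,\cdot)\not\equiv0$. The fiber of $f$ through $x_0$ has larger dimension than the fiber of $z$. It therefore contains an analytic arc $\Gamma$ through $x_0$ on which $z$ is nonconstant.

On $\Gamma\times Y$, each $\psi_i(w)$ depends only on $y$, so $K$ has finite rank. Lemma 2 on $\Gamma\times Y$ gives $R_{m_0}=0$ there, a contradiction. The same argument applies to $g$. After shrinking, $z,z',f,g$ are submersions, and Lemma 2 applies to $w$ as well as to $u$.

*In Steps II–V we assume $du\wedge dw\not\equiv0$ and derive a contradiction.*

**Step II: two differential systems.** Complete $u,w$ to local coordinates on $X\times Y$, using some of the original coordinates. The new coordinate derivations commute and preserve $\mathbb F$. All except $\partial_u$ preserve the $\mathbb F$-span of the $\kappa_j(u)$, and $\partial_u$ preserves the span of the $\psi_i(w)$. So $K$ satisfies a linear differential equation over $\mathbb F$ in each coordinate separately. These equations reduce every derivative of sufficiently high order to derivatives of lower total order. Hence the $\mathbb F$-span $\mathcal N$ of all derivatives of $K$ is finite-dimensional.

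Every subspace $\mathcal N'\subseteq\mathcal N$ that is stable under differentiation has a basis consisting of functions of $u$. To see this, place $\mathcal N$ in the span of finitely many functions $\kappa_j^{(k)}(u)$ that are independent over $\mathbb C(s)$, and hence over $\mathbb F$. Take the reduced row echelon basis of $\mathcal N'$ in these coordinates. A coordinate derivation other than $\partial_u$ sends each basis vector to an element of $\mathcal N'$ whose pivot entries vanish, that is, to zero. So the entries are functions of $u$, and they are rational by Lemma 2. In the same way, $\mathcal N'$ has a basis of functions of $w$.

Choose a maximal chain of stable subspaces of $\mathcal N$, and two bases $\varphi(u)$ and $\chi(w)$ adapted to it, written as columns. By Lemma 2, $\varphi'=B\varphi$ and $\chi'=\tilde B\chi$ for block triangular matrices over $\mathbb C(s)$. Their diagonal blocks are irreducible systems, since a proper submodule would refine the chain. Also $\varphi(u)=H\chi(w)$, with $H$ invertible and block triangular over $\mathbb F$. Differentiating gives, for every coordinate derivation $\partial$, old or new,
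$$\partial H=B(u)H\,\partial u-H\tilde B(w)\,\partial w.\tag{5}$$

By (4) and (F1), some diagonal block of $B$ is not regular singular at infinity. From now on $B,\tilde B,H$ denote the corresponding diagonal blocks, of size $n$. They satisfy (5). Shrink so that the two systems have fundamental matrices $\Phi$ and $\tilde\Phi$. By (5), $\Phi(u)^{-1}H\tilde\Phi(w)$ is constant, so we may assume
$$H=\Phi(u)\,\tilde\Phi(w)^{-1}.\tag{6}$$

**Step III: the irregularity is visible in the trace.** For a $\mathbb C$-derivation $\xi$ of the abstract field $\mathbb F$ and a matrix $G$ over $\mathbb F$, define
$$\nabla_\xi G=\xi G-B(u)G\,\xi u+G\tilde B(w)\,\xi w,\qquad \Theta_\xi=(\nabla_\xi H)H^{-1}.$$
Since $B$ and $\tilde B$ are rational, the chain rule applies to them for every derivation. Direct expansion then shows that $\nabla_\xi$ and $\nabla_\eta$ commute whenever $\xi$ and $\eta$ do.

Let $\xi$ be a derivation of $\mathbb K_X$, extended to $\mathbb F$ by zero on $\mathbb K_Y$. It commutes with each original partial derivative $\partial$ on $Y$, and $\nabla_\partial H=0$ by (5). Therefore
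$$0=\nabla_\partial(\Theta_\xi H)=\big(\partial\Theta_\xi-[B(u),\Theta_\xi]\,\partial u\big)H.$$
So $\Phi(u)^{-1}\Theta_\xi\Phi(u)$ does not depend on $y$. We can thus write
$$\Theta_\xi=\sum_mc_m(x)E_m(u),\qquad E_m=\Phi C_m\Phi^{-1},$$
with constant matrices $C_m$ and with $c_m\in\mathbb K_X$ linearly independent over $\mathbb C$.

Expand the entries of the $E_m$ in a $\mathbb C(s)$-basis containing $1$. Since $\Theta_\xi$ has entries in $\mathbb F$, Lemma 2 shows that the coefficient $\sum_mc_m(x)r_m(u)$ of each other basis element vanishes. The pairs $(x,u)$ fill an open set, so every $r_m$ is zero. Hence each $E_m$ is rational.

Moreover $E_m'=[B,E_m]$. For an eigenvalue $\lambda$ of $C_m$, the left kernel of $E_m-\lambda$ over $\mathbb C(s)$ is nonzero and stable under $v\mapsto v'+vB$. By irreducibility, $E_m$ is the scalar $\lambda$. We have proved:
$$\Theta_\xi\text{ is a scalar in }\mathbb K_X\text{ for every derivation }\xi\text{ of }\mathbb K_X.\tag{7}$$
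The same holds with $Y$ in place of $X$.

Choose finitely generated subfields $\mathbb K_X^0\subseteq\mathbb K_X$ and $\mathbb K_Y^0\subseteq\mathbb K_Y$ whose compositum $\mathbb F_0$ contains $u$, $w$ and the entries of $H$. Every derivation of $\mathbb F_0$ is an $\mathbb F_0$-linear combination of derivations of the two factors, and these extend to $\mathbb K_X$ and $\mathbb K_Y$. Since $\Theta_\xi$ is linear in $\xi$, it is scalar for every derivation of $\mathbb F_0$.

If $\xi u=\xi w=0$, then $\xi H=\Theta_\xi H$, so $\xi$ kills the ratios of entries of $H$. By (F2), these ratios are algebraic over $\mathbb C(u,w)$. Fixing a generic value of $w$ in (6), we find a fundamental matrix of $B$ of the form $h(s)\Phi_0(s)$, with $h$ scalar and $\Phi_0$ algebraic. Liouville's formula gives
$$h^n\det\Phi_0=\exp\int\operatorname{tr}B.$$
If $\operatorname{tr}B=O(1/s)$ at infinity, all solutions would grow polynomially, contrary to the choice of the block. Hence $\int\operatorname{tr}B$ is a linear combination of logarithms plus a rational function $r$ *with a pole at infinity*. Let $\tilde r$ be the rational part of $\int\operatorname{tr}\tilde B$.

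**Step IV: a rational identity.** Put $q=r(u)-\tilde r(w)$. Taking traces in the definition of $\Theta_\xi$ gives
$$-\operatorname{tr}\Theta_\xi=\xi q+\sum_i\gamma_i\frac{\xi p_i}{p_i}.$$
Here the $\gamma_i$ are constants, and the $p_i\in\mathbb F_0^\times$ are $\det H$ and linear polynomials in $u$ or in $w$.

Regard $\mathbb F_0$ as the function field of a product $V\times V'$ of irreducible complex varieties with function fields $\mathbb K_X^0$ and $\mathbb K_Y^0$. By (7), the function $\Lambda=q+\sum\gamma_i\log p_i$ has zero mixed derivatives near a generic point $(v_0,v_0')$ of $V\times V'$. So its mixed difference
$$\Delta\Lambda(v,v')=\Lambda(v,v')-\Lambda(v,v_0')-\Lambda(v_0,v')+\Lambda(v_0,v_0')$$
vanishes there. Thus $d(\Delta q)=-\sum\gamma_i\,dP_i/P_i$ for rational functions $P_i$.

On a smooth projective model, the right side has at most simple poles. The differential of a nonconstant rational function has a pole of order at least two. So $\Delta q$ is constant, and $q\in\mathbb K_X^0+\mathbb K_Y^0$. Back on $X\times Y$, this says
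$$r(u)-\tilde r(w)=a(x)+b(y).\tag{8}$$
Taking real or imaginary parts, we may assume that all terms are real and that $r$ still has a pole at infinity.

**Step V: the sphere excludes (8).** The mixed Hessian of $r(z^\top z')$ on the two tangent spaces of the sphere is
$$(v,v')\mapsto r'(u)\,v^\top v'+r''(u)\,(v^\top z')(z^\top v').$$
Use orthonormal frames whose first vectors lie in the plane of $z$ and $z'$, and whose other vectors coincide. The form is then diagonal, with determinant $\pm D(u)$, where
$$D(s)=r'(s)^{M-2}\big(sr'(s)+(s^2-1)r''(s)\big).$$
If $r\sim cs^m$ with $m\ge1$, the last factor is asymptotic to $cm^2s^m$. So $D$ has a pole at infinity. Define $\tilde D$ from $\tilde r$ in the same way, and shrink so that $D(u)\ne0$.

By (8), $r(u)$ and $\tilde r(w)$ have the same mixed Hessian on $X\times Y$. Its left kernel equals $\ker dz$ and contains $\ker df$, so these spaces coincide by dimension. Thus $f$ is locally a diffeomorphic function of $z$, and likewise $g$ of $z'$. Taking determinants,
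$$|D(u)|=|\tilde D(w)|\,|\operatorname{Jac}f(z)|\,|\operatorname{Jac}g(z')|.$$
In particular $\tilde D$ and $\tilde r'$ are nonzero. Each of the functions
$$\ell_1=r(u)-\tilde r(w),\qquad \ell_2=\log|D(u)|-\log|\tilde D(w)|$$
is therefore a function of $z$ plus a function of $z'$.

If the Jacobian of $(\ell_1,\ell_2)$ in $(u,w)$ vanished identically, then $\frac{D'}{Dr'}(u)=\frac{\tilde D'}{\tilde D\tilde r'}(w)$, and both sides would be constant. But the left side is a nonzero rational function that vanishes at infinity. By the inverse function theorem, locally
$$z^\top z'=G\big(\mathbf a(z)+\mathbf b(z')\big),$$
with $\mathbf a,\mathbf b$ taking values in $\mathbb R^2$.

A tangent vector killed by $d\mathbf a$ is orthogonal to an open set of vectors $z'$, so it is zero. For $M\ge4$ this is a contradiction. For $M=3$, the maps $\mathbf a,\mathbf b$ are charts, and
$$(\partial z/\partial\mathbf a_i)^\top z'=z^\top(\partial z'/\partial\mathbf b_i),\qquad i=1,2.$$
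Evaluating at three independent vectors $z'$ gives $\partial z/\partial\mathbf a_i=\Omega_iz$ for constant matrices $\Omega_i$. They are skew-symmetric because the fields are tangent, and they commute because coordinate fields do. Commuting real skew-symmetric $3\times3$ matrices are linearly dependent, whereas coordinate fields are independent. This contradiction proves $du\wedge dw\equiv0$.

**Step VI: linearity.** Locally $w=\varphi(u)$, with $\varphi$ analytic and nonconstant. Let $\mathcal V$ be the span of the functions $x\mapsto\varphi(z(x)^\top\zeta)$ for $\zeta\in z'(Y)$. It lies in the span of the coordinates of $f$, so $\dim\mathcal V\le M$.

Differentiate in $\zeta$, using normal coordinates with orthonormal frame $v_1,\dots,v_{M-1}$. This shows that $\mathcal V$ contains the $M+1$ functions
$$\varphi(z^\top\zeta),\qquad \varphi'(z^\top\zeta)\,z^\top v_i\quad(1\le i<M),\qquad \varphi''(z^\top\zeta)(z^\top v_1)(z^\top v_2).$$
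On an open part of a level set $z^\top\zeta=s$ with $|s|<1$, the functions $1$, $z^\top v_i$ and $(z^\top v_1)(z^\top v_2)$ are independent. Hence $\varphi\varphi'\varphi''\equiv0$, and $\varphi(s)=cs+c'$ with $c\ne0$.

As $\zeta$ varies, the first derivatives give all linear functions of $z$. The dimension bound then forces $c'=0$, and shows that the coordinates of $f$ are linear in $z$. So $f=Az$. Since $|Az|=1$ on an open part of the sphere, $A$ is orthogonal. Finally, $(Az)^\top g=c\,z^\top z'$ gives $g=cAz'$ and $c=\pm1$. ∎

### C.4 Completing the Proof

By Proposition 3.1 and adequacy, a minimizer satisfies $S=\rho$ almost everywhere, after rescaling its gates. Apply Lemma 1 to the laws of the two feature vectors
$$(z_x,f_x,a_1,\dots,a_J,\alpha_1,\dots,\alpha_I),\qquad(z_t,f_t,b_1,\dots,b_J,\beta_1,\dots,\beta_I).$$
On each piece, all features are restrictions of coordinate functions, and so are analytic. The latent has generic rank $M-1$ on each piece. Otherwise its image would be null by Sard's theorem, contrary to Assumption 1.

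Fix two pieces $X$ and $Y$. By (∗), $|u|<1$ almost everywhere on $X\times Y$. Also by (∗), either $|w|<1$ almost everywhere or $w$ is constant, and in the latter case we replace each $\psi_i$ by its value. So there is a coordinate box of positive measure on which both (1) and (2) are analytic. They agree on it by (∗).

This box corresponds to a rectangle, and $\rho$ is nowhere tame, so Lemma 3 applies. By analyticity, $f_x=A_Xz_x$ on all of $X$ and $f_t=A_Yz_t$ on all of $Y$, with $A_Y=\pm A_X$ orthogonal. Each matrix is determined by its own piece. The relation holds for every pair of pieces, so all these matrices agree up to sign.

For the last assertion, $f_x^\top Az_x$ is continuous and takes only the values $\pm1$ on the support of $P_x$. It is constant if that support is connected. ∎

## D The Proofs of Theorem 4.2 and Corollary 1

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_n$ be meromorphic on $(-1,1)$ and independent over $\mathbb C(s)$. Let each $R_j$ be a finite sum of terms $a(x)b(t)c(u)$, with $a,b$ measurable and $c$ rational. If $\sum R_j\varphi_j(u)=0$ almost everywhere on a rectangle, then every $R_j$ vanishes almost everywhere on it.*

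*Proof.* Restrict the marginals to the sides of the rectangle and pass to pieces as in Appendix C.4. Apply (∗) and Lemma 2 to each pair of pieces. ∎

**Proof of Theorem 4.2.** For part 1, consider the $\mathbb C[s]$-module generated by $1$ and the $\kappa_j$, modulo $\mathbb C[s]$. It is finitely generated. It is torsion-free because entire rational functions are polynomials. So it has a basis, represented by entire functions $e_1,\dots,e_n$, and
$$\rho=R_0+\sum_{m\geq1}R_me_m(u)$$
with all $R_m$ of finite rank. By (F1), the $e_m$ are independent over $\mathbb C(s)$ modulo tame functions. If $\rho$ has a tame representation on a rectangle, Lemma 4 gives $\rho=R_0$ there. The converse holds because constants are tame.

For part 2, subtract a supposed tame representation. Expand all functions other than $\kappa_1$ in a basis of their $\mathbb C(s)$-span. Lemma 4 gives $R_1=0$ on the rectangle, a contradiction. ∎

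**Proof of Corollary 1.** Up to positive factors, the nonconstant links are $e^{ks}$ with $k>0$ and $Z(c+\lambda s)$ with $\lambda>0$. Each generates a differential module over $\mathbb C(s)$ that is not regular singular at infinity. We show that these modules are irreducible and pairwise nonisomorphic.

The exponentials give modules of rank one, and these are nonisomorphic because $e^{(k-k')s}$ is not rational for $k\neq k'$.

With $\nu=M/2-1$, the function $Z(v)$ solves $4vZ''+2MZ'=Z$. The solutions of this equation are spanned by the Bessel functions $v^{-\nu/2}I_\nu(\sqrt v)$ and $v^{-\nu/2}K_\nu(\sqrt v)$. Every nonzero solution has logarithmic derivative asymptotic to $\pm1/(2\sqrt v)$ as $v\to+\infty$. This is not the behavior of a rational function, so the equation is irreducible. Its only finite singularity is $v=0$, where the monodromy is nontrivial: there is a logarithm for even $M$ and a square root for odd $M$. The rank-two module of $Z(c+\lambda s)$ therefore determines $c/\lambda$. Its growth $\exp\sqrt{\lambda s}$ determines $\lambda$.

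A sum of pairwise nonisomorphic irreducible modules is direct, and each nonzero submodule contains one of the summands. By (F1), the distinct nonconstant links are thus independent modulo tame functions. After grouping equal links, all coefficients are nonnegative, and one nonconstant link has a positive coefficient almost everywhere. So $\rho>0$, and part 2 of Theorem 4.2 applies. ∎

## E The Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** In each model, $\rho$ is (3) divided by its two marginals. Exponentials with distinct nonzero rates are independent modulo tame functions, as in Appendix D. By Lemma 4 and the positivity of $\sum_k(p_k+q_k)$, the ratio $\rho$ is nowhere tame.

The second model supplies a score (2) equal to $\rho$, with encoders $\tilde z_x,\tilde z_t$. Theorem 4.1 with $N=2$ gives $\tilde z_x=\varepsilon_xAz_x$ and $\tilde z_t=\varepsilon_tAz_t$. On a rectangle with $\varepsilon_x\varepsilon_t=-1$, the second representation involves only $1$ and exponentials of $u$ with negative rates. Lemma 4 would then force every $p_k+q_k$ to vanish there. So the two signs are equal and constant, and we absorb them into $A$.

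After the change of coordinates the latent densities agree. Lemma 4 gives $\tilde R_0=R_0$ and $\tilde p_k(z_x)-p_k(z_x)=q_k(z_t)-\tilde q_k(z_t)$. Both sides of the last equality are therefore constant. ∎

**Proof of Corollary 3.** By Proposition 3.1, $\rho$ is almost everywhere a function of $(h_x,h_t)$. Draw $(x,t)$ from $P_x\otimes P_t$. Using independent uniform seeds, resample $x'$ from $P_x$ conditionally on $h_x(x)$, and $t'$ from $P_t$ conditionally on $h_t(t)$.

The pair $(x',t')$ has law $P_x\otimes P_t$ and the same embeddings as $(x,t)$. So $\rho(x,t)$ almost surely equals the right side of (1) at $(x',t')$. By Fubini's theorem, this holds for some fixed values of the seeds. For these values, $x'$ is a function of $h_x(x)$ and $t'$ is a function of $h_t(t)$. Then (1), evaluated at $(x',t')$, is the required score. ∎
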